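\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\card}[1]{\lvert#1\rvert}
\newcommand{\EP}{\mathsf{E}_\mathsf{P}}
\newcommand{\EQ}{\mathsf{E}_\mathsf{Q}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{Testing Against Independence\\Without a Bound on the Alphabet Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known joint distribution on finite alphabets is tested against an unknown product distribution.
It is determined how closely the asymptotic error exponents of Lapidoth and Pfister can be approached with $n$ samples when the alphabets may be arbitrarily large.
Finite-sample achievability and converse bounds are given in terms of a mutual information with capped information density; neither involves the alphabet sizes.
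In the worst case over the distributions for which a fixed positive pair $(\EP,\EQ)$ is achievable, the amount by which both exponents must be lowered is shown to be $(\EQ+o(1))\log\log n/\log n$.
If the type~I exponent may not be lowered and the smaller alphabet has at most $n^\gamma$ letters, the worst-case type~II exponent tends to $\EQ\min\{1,1/\gamma\}$.
When both exponents are large and the alphabets are unrestricted, $\EP\exp\{(c/(1-c)+o(1))\EQ\}$ samples are necessary and sufficient to guarantee a fixed fraction $c$ of each.
A permutation test meets all these bounds, whereas the empirical mutual information test, the Hoeffding test, and the generalized likelihood-ratio test can be almost as bad as guessing.
\end{abstract}

\section{Introduction}

Consider a probability mass function (PMF) $P$ on a product $\set{X}\times\set{Y}$ of finite sets, and $n$ IID observations $Z_i=(X_i,Y_i)$.
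A test $T$, which may be randomized and may depend on $P$, has to name the correct one of two hypotheses:
\begin{itemize}
\item[0)] Each observation has the PMF $P$.
\item[1)] Each observation has the PMF $Q_XQ_Y$, where nothing is known about $Q_X$ and $Q_Y$.
\end{itemize}
We say that a pair $(a,b)$ is \emph{attained with $n$ samples} if some test satisfies
\begin{equation}
P^{\times n}[T=1]\le e^{-na}
\quad\text{and}\quad
\sup_{Q_X,Q_Y}(Q_XQ_Y)^{\times n}[T=0]\le e^{-nb}.
\label{eq:attained}
\end{equation}
Logarithms are natural, $R$ denotes a PMF on $\set{X}\times\set{Y}$, and $I(R)\triangleq D(R\|R_XR_Y)$.

Lapidoth and Pfister \cite{LP} call $(\EP,\EQ)$ \emph{achievable} if, for fixed $P$ and $n\to\infty$, the two error probabilities can be made to decay with exponents strictly larger than $\EP$ and $\EQ$.
By \cite[Theorem~1]{LP}, this is equivalent to
\begin{equation}
\bigl(D(R\|P)>\EP\bigr)\ \lor\ \bigl(I(R)>\EQ\bigr)\qquad\text{for all }R.
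\label{eq:LP}
\end{equation}
Their proof \cite[Lemma~7]{LP} shows that $(\EP-\Delta,\EQ-\Delta)$ is then attained with $n$ samples for
\begin{equation}
\Delta=\card{\set{X}}\card{\set{Y}}\,\frac{\log(n+1)}{n}.
\label{eq:types}
\end{equation}
This back-off does not vanish once $\card{\set{X}}\card{\set{Y}}$ is of order $n$.
Against a single known alternative, the Chernoff bound needs no back-off on any alphabet.
We determine how far the dependence on the alphabets can be removed from \eqref{eq:types}.

We begin with a finite-sample counterpart of \eqref{eq:LP}.
For $t>0$, define the \emph{capped mutual information}
\begin{equation}
I_t(R)\triangleq\sum_{x,y:\,R(x,y)>0}R(x,y)\log\min\biggl\{\frac{R(x,y)}{R_X(x)R_Y(y)},\,t\biggr\}.
\end{equation}

\begin{Theorem}
\label{thm:finite}
Let $a,b>0$ and $1/n\le\epsilon\le1/4$. The following hold for all finite alphabets and all $P$.
\begin{itemize}
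\item[(i)] Let $t=\epsilon^4n/(1+a)$. The permutation test of Lemma~\ref{lma:perm} attains $(a,b)$ with $n$ samples if, for all $R$,
\begin{equation}
\bigl(D(R\|P)>a+2\epsilon(1+a)\bigr)\ \lor\ \bigl(I_t(R)>b+10\epsilon(1+b)\bigr).
\end{equation}
\item[(ii)] Let $t=5n/\epsilon$, and assume $n\epsilon^3\ge3+\log^2t$. If any test attains $(a,b)$ with $n$ samples, then, for all $R$,
\begin{equation}
\bigl(D(R\|P)>a-\epsilon(1+a)\bigr)\ \lor\ \bigl(I_t(R)>b-3\epsilon\bigr).
\end{equation}
\end{itemize}
\end{Theorem}

If $1+a=n^{o(1)}$, the two parts match: up to changes of $o(1+a)$ in $a$ and $o(1+b)$ in $b$, uniformly in $P$, the attained pairs are described by \eqref{eq:LP} with $I_n$ in place of $I$ (Remark~\ref{rmk:caps}).

We next turn to the worst case.
For $k\in\{2,3,\ldots\}\cup\{\infty\}$, let $\set{C}_k(\EP,\EQ)$ be the class of all PMFs $P$, on any finite alphabets with $\min\{\card{\set{X}},\card{\set{Y}}\}\le k$, for which $(\EP,\EQ)$ is achievable.
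A pair is \emph{guaranteed} on a class with $n$ samples if it is attained with $n$ samples for every member of the class.

\begin{Theorem}
\label{thm:backoff}
Fix $\EP,\EQ>0$. Let $k_n\to\infty$ (the value $\infty$ is allowed) with $\log k_n/\log n\to\gamma\in[0,\infty]$, and put $\rho\triangleq\min\{1,1/\gamma\}$.
For the class $\set{C}_{k_n}(\EP,\EQ)$ and $n$ samples, define
\begin{align}
\Delta_n&\triangleq\inf\{\Delta\ge0:(\EP-\Delta,\EQ-\Delta)\text{ is guaranteed}\},\\
B_n&\triangleq\sup\{b\ge0:(\EP,b)\text{ is guaranteed}\}.
\end{align}
Then, as $n\to\infty$,
\begin{equation}
\Delta_n=\bigl((1-\rho)\EQ+o(1)\bigr)\frac{\log\log n}{\log n}
\qquad\text{and}\qquad
B_n\to\rho\,\EQ.
\end{equation}
\end{Theorem}

Taking $k_n=\infty$, we see that \eqref{eq:types} can be replaced by $(\EQ+o(1))\log\log n/\log n$ for all alphabets at once, and that the constant $\EQ$ cannot be reduced.
Without a back-off in the type~I exponent, the full type~II exponent survives if, and only if, $\gamma\le1$.
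For $\gamma\le1$, the theorem gives only $\Delta_n=o(\log\log n/\log n)$, and we do not determine the order of $\Delta_n$ there.

The third theorem shows how the required number of samples depends on the exponents: linearly on $\EP$ and exponentially on $\EQ$.

\begin{Theorem}
\label{thm:samples}
For every $c\in(0,1)$ and $s>0$, there is an $\mathsf{E}_0$ such that the following hold for all $\EP,\EQ\ge\mathsf{E}_0$.
\begin{itemize}
\item[(i)] If $s>c/(1-c)$, then $(c\,\EP,c\,\EQ)$ is guaranteed on $\set{C}_\infty(\EP,\EQ)$ with any number $n\ge\EP\,e^{s\EQ}$ of samples.
\item[(ii)] If $s<c/(1-c)$, then there is a $P\in\set{C}_\infty(\EP,\EQ)$ for which $(c\,\EP,c\,\EQ)$ is not attained with any number $1\le n\le\EP\,e^{s\EQ}$ of samples.
\end{itemize}
\end{Theorem}

Finally, Example~\ref{exa:threetests} shows that none of the three tests proved asymptotically optimal in \cite{LP} has an alphabet-free guarantee, even if $\set{X}$ is binary.

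Section~\ref{sec:prelim} collects properties of $I_t$, and Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:finite} proves Theorem~\ref{thm:finite}.
The guarantees in Theorems~\ref{thm:backoff} and~\ref{thm:samples} are derived in Section~\ref{sec:guarantees}, and the matching examples are constructed in Section~\ref{sec:examples}.
Three lemmas are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

We write $D(R\|M)=\sum_zR(z)\log(R(z)/M(z))$ also when $M\ge0$ does not sum to one.
Inequalities between mass functions are pointwise.
The binary entropy is $h(\cdot)$, and the binary relative entropy is $d(\cdot\|\cdot)$.
By data processing, for PMFs $V,U$ and an event $\set{A}$,
\begin{equation}
D(V\|U)\ge V[\set{A}]\log\frac{1}{U[\set{A}]}-\log2.
\label{eq:dpi}
\end{equation}
If $\min\{\card{\set{X}},\card{\set{Y}}\}\le k$, then revealing the component of a mixture shows that, for all $R',R''$ and $\theta\in[0,1]$,
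\begin{equation}
I\bigl((1-\theta)R'+\theta R''\bigr)\le(1-\theta)I(R')+\theta\log k+h(\theta),
\label{eq:mix}
\end{equation}
where $0\cdot\infty=0$.

The \emph{orbit} of a sequence $z^m=(x^m,y^m)$ consists of all sequences obtained by permuting $x^m$ and $y^m$ separately.
It is the product of the type classes of $x^m$ and $y^m$, and every $(Q_XQ_Y)^{\times m}$ is constant on it.
A PMF on $(\set{X}\times\set{Y})^m$ is \emph{exchangeable} if it is invariant under permutations of the $m$ pairs.

On the support of $R$, let $L\triangleq R/(R_XR_Y)$.
In the proofs, the cap first appears in a smooth form: for $N>0$,
\begin{equation}
\tilde I_N(R)\triangleq D(R\|R_XR_Y+R/N)=\E_R\bigl[-\log(1/L+1/N)\bigr].
\end{equation}

\begin{Lemma}
\label{lma:smooth}
For all $t,N>0$, we have $I_t(R)-t/N\le\tilde I_N(R)\le I_N(R)$.
\end{Lemma}

\begin{proof}
With $L'=\min\{L,t\}$,
\begin{equation*}
\log L'-t/N\le\log L'-\log(1+L'/N)\le-\log(1/L+1/N)\le\log\min\{L,N\}.
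\end{equation*}
Take expectations under $R$.
\end{proof}

\begin{Lemma}
\label{lma:split}
Let $\delta\triangleq R[L>t]$, and write $R=(1-\delta)R'+\delta R''$, where $R'$ and $R''$ are $R$ conditioned on $L\le t$ and on $L>t$.
(A component of weight zero is ignored.) Then
\begin{equation}
I_t(R)\ge\delta(\log t-1)+(1-\delta)I(R').
\label{eq:splitI}
\end{equation}
If $0\le\theta\le\delta<1$, then $R_\theta\triangleq(1-\theta)R'+\theta R''$ satisfies
\begin{equation}
D(R_\theta\|P)\le\frac{D(R\|P)+h(\delta)}{1-\delta}-h(\theta).
\label{eq:splitD}
\end{equation}
\end{Lemma}

\begin{proof}
We have
\begin{equation*}
I_t(R)=\delta\log t+(1-\delta)D(R'\|R_XR_Y)+(1-\delta)\log(1-\delta).
\end{equation*}
This gives \eqref{eq:splitI} because $D(R'\|R_XR_Y)\ge I(R')$ and $(1-\delta)\log(1-\delta)\ge-\delta$.
Since $R'$ and $R''$ have disjoint supports,
\begin{equation*}
D(R_\theta\|P)+h(\theta)=(1-\theta)D(R'\|P)+\theta D(R''\|P).
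\end{equation*}
Each term on the right is at most $1/(1-\delta)$ times its value at $\theta=\delta$, which proves \eqref{eq:splitD}.
\end{proof}

\begin{Remark}
\label{rmk:caps}
For $1<t\le t'$, we have $I_{t'}(R)-I_t(R)\le\delta\log(t'/t)$, and \eqref{eq:splitI} gives $\delta\log t\le1+I_t(R)$. Hence
\begin{equation}
1+I_t(R)\le1+I_{t'}(R)\le\frac{\log t'}{\log t}\bigl(1+I_t(R)\bigr).
\end{equation}
If $\epsilon=1/\log n$ and $1+a=n^{o(1)}$, then both caps in Theorem~\ref{thm:finite} are $n^{1+o(1)}$.
Each can therefore be replaced by $n$ at the cost of a change of $o(1+b)$ in $b$.
\end{Remark}

\section{Related Work}
\label{sec:related}

For a fixed $P$, Tomamichel and Hayashi \cite{TH} expressed the optimal exponents at sufficiently high rates through a R\'enyi information measure, and Lapidoth and Pfister \cite{LP} found the whole region \eqref{eq:LP}.
Both proofs lose a polynomial factor whose degree grows with the alphabets.
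Recent quantum extensions, such as \cite{SGB}, also keep the null hypothesis fixed as $n$ grows.
Vera-Sig\"uenza and Esposito \cite{VE} give finite-sample bounds for composite hypotheses on general alphabets.
Their achievability theorem assumes convex classes.
It does not apply here, and passing to the convex hull does not help, because every PMF is a mixture of product PMFs.

The closest lower bound is due to McAllester and Stratos \cite{MS}: a distribution-free, high-confidence lower bound on mutual information from $n$ samples cannot exceed $O(\log n)$.
Their idea, that a sample without repetitions cannot reveal a large support, underlies our converses.
Contrastive bounds on mutual information have a similar ceiling \cite{CPC}, and Lee and Shin \cite{LS} relate them to a skew divergence that equals $\tilde I_N$ up to normalization.
A ceiling of order $\log n$ does not by itself restrict a fixed exponent.
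In Theorem~\ref{thm:finite}, the cap acts on each value of the information density, which is why bounded exponents are affected.

Ranking the permutations of a sample by their likelihood goes back to Lehmann and Stein \cite{LehmannStein}.
For given table sizes, the exponent of Fisher's exact $p$-value is related to mutual information in \cite{MK}.
Our analysis of the permutation test uses two known devices.
One is Csisz\'ar's method of studying the marginal of a sample conditioned on a rare event \cite{Csiszar}.
The other is to reduce pairwise dependence by conditioning on a few coordinates \cite{Montanari,RT}, as in information-theoretic de Finetti theorems \cite{GK}.
Apart from \eqref{eq:LP}, our proofs rely only on standard properties of relative entropy.

\section{Pairs Attained With $n$ Samples}
\label{sec:finite}

The achievability proof rests on two lemmas, which take the place of counting types.

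\begin{Lemma}
\label{lma:swap}
Let $m\ge2$, let $V$ be an exchangeable PMF on $(\set{X}\times\set{Y})^m$, and let $U$ be a PMF that is constant on orbits.
Let $R$ and $S$ be the PMFs of $(X_1,Y_1)$ and $(X_1,Y_2)$ under $V$. Then
\begin{equation}
D(V\|U)\ge\sum_{l=1}^mD\Bigl(R\,\Big\|\,\frac1l\,R+\Bigl(1-\frac1l\Bigr)S\Bigr).
\label{eq:swap}
\end{equation}
\end{Lemma}

\begin{Lemma}
\label{lma:perturb}
For all PMFs $R,S$ on $\set{X}\times\set{Y}$ and all $N>0$,
\begin{equation}
\tilde I_N(R)\le D(R\|S+R/N)+2\sqrt{N\,D(S\|R_XR_Y)}.
\end{equation}
\end{Lemma}

Both lemmas are proved in the Appendix.

\begin{Lemma}[Permutation Test]
\label{lma:perm}
Let $a,b,\epsilon,t$ be as in Theorem~\ref{thm:finite}(i).
Let $\pi(z^n)$ be the fraction of the sequences in the orbit of $z^n$ whose $P^{\times n}$-probability is at least that of $z^n$, and let
\begin{equation}
T(z^n)\triangleq\begin{cases}0&\text{if }\pi(z^n)\le e^{-nb},\\1&\text{otherwise.}\end{cases}
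\end{equation}
Then $T$ satisfies the second inequality in \eqref{eq:attained}. If it violates the first, then some $R$ satisfies
\begin{equation}
D(R\|P)\le a+2\epsilon(1+a)\quad\text{and}\quad I_t(R)\le b+10\epsilon(1+b).
\label{eq:witness}
\end{equation}
\end{Lemma}

\begin{proof}
The test outputs $0$ on at most a fraction $e^{-nb}$ of each orbit, which proves the first claim.
Now assume $P^{\times n}[T=1]>e^{-na}$.

\emph{Step 1: Clipping the likelihood.}
Each orbit $\set{O}$ contains a sequence with $T=1$, since its least likely sequence has $\pi=1$.
Let $c_\set{O}$ be the largest $P^{\times n}$-probability of such a sequence, and define $M\triangleq\min\{P^{\times n},c_\set{O}\}$ on $\set{O}$.
Wherever $T=1$, we have $M=P^{\times n}$, so the total mass of $M$ exceeds $e^{-na}$.
Moreover, $M=c_\set{O}$ on more than a fraction $e^{-nb}$ of $\set{O}$, so the average of $M$ over $\set{O}$ is at least $e^{-nb}c_\set{O}$.
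Let $W$ be $M$ normalized to a PMF, and let $\bar W$ be $W$ averaged over each orbit.
Then $W$ is exchangeable, and
\begin{equation}
W\le e^{na}P^{\times n},\qquad W\le e^{nb}\,\bar W.
\label{eq:dom}
\end{equation}

\emph{Step 2: Conditioning on a prefix.}
Let $Z^n\sim W$ and $D_i\triangleq\E\,D(W_{Z_i|Z^{i-1}}\|P)\ge0$.
By the chain rule and \eqref{eq:dom}, $\sum_iD_i\le na$.
By exchangeability,
\begin{equation*}
D_{i+1}-D_i=H(Z_{i+1}|Z^{i-1})-H(Z_{i+1}|Z^i)=I(Z_i;Z_{i+1}|Z^{i-1})\ge0.
\end{equation*}
With $r\triangleq\lceil\epsilon n\rceil\le n/2$, monotonicity gives $D_{r+1}\le na/(n-r)\le2a$.
Hence some $j\in\{0,\ldots,r-1\}$ satisfies $I(Z_{j+1};Z_{j+2}|Z^j)\le2a/(\epsilon n)$.

For a prefix $\omega$ of length $j$, write $W(\omega)$ and $\bar W(\omega)$ for its probabilities.
When $\omega$ is drawn from $W$, the ratios $P^{\times j}(\omega)/W(\omega)$ and $\bar W(\omega)/W(\omega)$ have mean at most one.
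By three applications of Markov's inequality, there is an $\omega$ with $W(\omega)>0$ for which both ratios are at most $4$ and
\begin{equation}
I(Z_{j+1};Z_{j+2}|Z^j=\omega)\le8a/(\epsilon n).
\label{eq:pinned}
\end{equation}
Let $V$ and $U$ be the conditional PMFs of the remaining $m\triangleq n-j>(1-\epsilon)n$ pairs given $\omega$, under $W$ and $\bar W$, respectively.
Then $V$ is exchangeable, $U$ is constant on orbits, and \eqref{eq:dom} yields
\begin{equation}
V\le4e^{na}P^{\times m},\qquad V\le4e^{nb}\,U.
\label{eq:dom2}
\end{equation}

\emph{Step 3: Passing to one letter.}
Define $R$ and $S$ from $V$ as in Lemma~\ref{lma:swap}.
Since $mD(R\|P)\le D(V\|P^{\times m})\le na+\log4$ and $(\log4)/n\le1.4\epsilon$,
\begin{equation*}
D(R\|P)\le\frac{a+1.4\epsilon}{1-\epsilon}\le a+2\epsilon(1+a).
\end{equation*}
Put $N\triangleq\epsilon^3n/(1+a)$, so that $t=\epsilon N$.
All terms of the sum in \eqref{eq:swap} are nonnegative.
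At least $m-N\ge(1-2\epsilon)n$ of them have $l\ge N$, and each of these is at least $D(R\|S+R/N)$.
As $D(V\|U)\le nb+\log4$ by \eqref{eq:dom2},
\begin{equation*}
D(R\|S+R/N)\le\frac{b+1.4\epsilon}{1-2\epsilon}\le b+4\epsilon b+2.8\epsilon.
\end{equation*}
The marginals of $S$ are $R_X$ and $R_Y$, so \eqref{eq:pinned} and data processing give $N\,D(S\|R_XR_Y)\le8\epsilon^2$.
By Lemmas~\ref{lma:smooth} and~\ref{lma:perturb},
\begin{equation*}
I_t(R)\le\tilde I_N(R)+\epsilon\le b+4\epsilon b+(2.8+2\sqrt8+1)\epsilon\le b+10\epsilon(1+b).\qedhere
\end{equation*}
\end{proof}

For the converse, we let the alternative depend on a hidden sample from $R$.

\begin{Lemma}
\label{lma:resample}
Let $N\ge4n$ be an integer, and let $Q_X$ and $Q_Y$ be the marginal types of $N$ IID pairs drawn from $R$. Then
\begin{equation}
\E\bigl[(Q_XQ_Y)^{\times n}\bigr]\ge e^{-4n^2/N}\,(R_XR_Y+R/N)^{\times n}.
\end{equation}
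\end{Lemma}

This lemma is also proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Part~(i) is contained in Lemma~\ref{lma:perm}.
For part~(ii), let $T$ satisfy \eqref{eq:attained}, and let $R$ satisfy $I_t(R)\le b-3\epsilon$.
Put $N\triangleq\lceil4n/\epsilon\rceil\le t$ and $\imath\triangleq-\log(1/L+1/N)$.
By Lemma~\ref{lma:smooth}, $\E_R[\imath]\le b-3\epsilon$.
We also have $\imath\le\log N$ and $\E_R[e^{-\imath}]\le2$.
Since $v^2\le e^v$ for $v\ge0$, it follows that $\E_R[\imath^2]\le\log^2t+2$.

If $z^n$ lies in the support of $R^{\times n}$ and $\sum_i\imath(z_i)\le n(b-2\epsilon)$, then Lemma~\ref{lma:resample} gives
\begin{equation*}
R^{\times n}(z^n)\le e^{n(b-2\epsilon)}(R_XR_Y+R/N)^{\times n}(z^n)\le e^{n(b-\epsilon)}\,\E\bigl[(Q_XQ_Y)^{\times n}(z^n)\bigr].
\end{equation*}
Using \eqref{eq:attained} for these sequences and Chebyshev's inequality for the others,
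\begin{equation*}
R^{\times n}[T=0]\le e^{-n\epsilon}+\frac{\log^2t+2}{n\epsilon^2}\le\frac{\log^2t+3}{n\epsilon^2}\le\epsilon.
\end{equation*}
Now \eqref{eq:dpi} with $\set{A}=\{T=1\}$ yields $nD(R\|P)\ge(1-\epsilon)na-\log2$, so $D(R\|P)>a-\epsilon(1+a)$.
\end{proof}

\section{Guarantees for Achievable Pairs}
\label{sec:guarantees}

The three proofs in this section share one plan.
If the permutation test fails, Lemma~\ref{lma:perm} provides an $R$ satisfying \eqref{eq:witness}.
We split $R$ as in Lemma~\ref{lma:split} and modify it so that it violates \eqref{eq:LP}.
In the setting of Theorem~\ref{thm:backoff}, we write $\lambda\triangleq\log n$ and always use $\epsilon=\lambda^{-2}$, so that both caps in Theorem~\ref{thm:finite} satisfy $\log t=(1+o(1))\lambda$.
All error terms are uniform in $P$ and $R$.

\begin{Lemma}
\label{lma:Delta}
In the setting of Theorem~\ref{thm:backoff}, let $c>(1-\rho)\EQ$. Then $\Delta_n\le c\,(\log\lambda)/\lambda$ for all large $n$.
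\end{Lemma}

\begin{proof}
If $\rho=0$, let $\sigma=0$. Otherwise, choose $\sigma\in(0,\rho)$ with $(1-\sigma)\EQ<c$.
Let $\Delta=c\,(\log\lambda)/\lambda$, and suppose that the permutation test fails to attain $(\EP-\Delta,\EQ-\Delta)$ for some $P$ in the class.
Then some $R$ satisfies
\begin{equation*}
D(R\|P)\le\EP-\Delta+O(\epsilon),\qquad I_t(R)\le\EQ-\Delta+O(\epsilon).
\end{equation*}
For large $n$, \eqref{eq:splitI} gives $\delta\le\EQ/(\log t-1)\le1/2$ and $I(R')\le2\EQ$.
Let $\theta=\sigma\delta$. By \eqref{eq:mix} and \eqref{eq:splitI},
\begin{equation*}
I(R_\theta)\le I(R')+\sigma\delta\log k_n+h(\delta)\le I_t(R)+h(\delta)-g\delta,
\end{equation*}
where $g\triangleq\log t-1-2\EQ-\sigma\log k_n$.
By the choice of $\sigma$, there is a fixed $\eta>0$ with $g\ge\eta\lambda$ for large $n$.
Thus $h(\delta)-g\delta\le\log(1+e^{-g})\le n^{-\eta}$, and $I(R_\theta)\le\EQ$ for large $n$.

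Next, \eqref{eq:splitD} and $h(u)=u\log(1/u)+O(u)$ give
\begin{align*}
D(R_\theta\|P)&\le D(R\|P)+(1-\sigma)\,\delta\log(1/\delta)+O(\delta)\\
&\le\EP-\bigl(c-(1-\sigma)\EQ-o(1)\bigr)\frac{\log\lambda}{\lambda},
\end{align*}
where the second line holds because $\delta\le(\EQ+o(1))/\lambda$.
For large $n$, $R_\theta$ therefore violates \eqref{eq:LP}.
\end{proof}

\begin{Lemma}
\label{lma:B}
In the setting of Theorem~\ref{thm:backoff}, $\liminf_nB_n\ge\rho\,\EQ$.
\end{Lemma}

\begin{proof}
The constant test $T=0$ attains $(\EP,0)$, so we may assume $\rho>0$, and hence $\log k_n=O(\lambda)$.
Fix $b\in(0,\rho\,\EQ)$, and suppose that the permutation test fails to attain $(\EP,b)$ for some $P$ in the class.
Then some $R$ satisfies $D(R\|P)\le\EP+O(\epsilon)$ and $I_t(R)\le b+O(\epsilon)$.
By \eqref{eq:splitI} and \eqref{eq:mix}, $\delta=o(1)$ and
\begin{equation*}
I(R)\le(1-\delta)I(R')+\delta\log k_n+h(\delta)\le\max\Bigl\{1,\frac{\log k_n}{\log t-1}\Bigr\}I_t(R)+h(\delta)\le\frac b\rho+o(1).
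\end{equation*}
Let $R^*=(1-\theta)R+\theta P$ with $\theta=\lambda^{-3/2}$.
For large $n$, convexity gives $D(R^*\|P)\le(1-\theta)(\EP+O(\epsilon))\le\EP$, and \eqref{eq:mix} gives $I(R^*)\le b/\rho+o(1)\le\EQ$.
This contradicts \eqref{eq:LP}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}(i)]
Since $c/s<1-c$, we can fix $\epsilon\in(0,1/4]$ such that $c'\triangleq c+10\epsilon$ satisfies $c'/s<1-c'$.
Let $(a,b)=(c\,\EP,c\,\EQ)$.
For large $\mathsf{E}_0$, we have $1+a\le\EP$, $1+b\le\EQ$, and $n\ge1/\epsilon$, and the cap satisfies $t\ge\epsilon^4e^{s\EQ}$.
If the permutation test fails, then some $R$ has $D(R\|P)\le(c+2\epsilon)\EP$ and $I_t(R)\le c'\EQ$.
For large $\mathsf{E}_0$, \eqref{eq:splitI} gives
\begin{equation*}
\delta\le\frac{c'\EQ}{s\EQ+4\log\epsilon-1}\le1-c'
\qquad\text{and}\qquad
I(R')\le\frac{c'\EQ}{1-\delta}\le\EQ,
\end{equation*}
while \eqref{eq:splitD} with $\theta=0$ gives $D(R'\|P)\le((c+2\epsilon)\EP+\log2)/c'\le\EP$.
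This contradicts \eqref{eq:LP}.
\end{proof}

\section{Examples That Limit the Guarantees}
\label{sec:examples}

The first example supplies the lower bounds in Theorem~\ref{thm:backoff}.

\begin{Example}
\label{exa:diagonal}
In the setting of Theorem~\ref{thm:backoff} and for large $n$, let $K\triangleq\min\{k_n-1,2^n\}$ and $u_0\triangleq\EQ/\log K$.
Let $p\in(u_0,1)$ solve $d(u_0\|p)=\EP+1/n$.
On $\set{X}=\set{Y}=\{0,\ldots,K\}$, define
\begin{equation}
P(0,0)=1-p,\qquad P(x,x)=p/K\quad(1\le x\le K).
\end{equation}
Then $P\in\set{C}_{k_n}(\EP,\EQ)$ for all large $n$.
\end{Example}

To verify the claim, note that $u_0\to0$ and $p\to1-e^{-\EP}$.
An $R$ with $D(R\|P)<\infty$ is supported on the diagonal.
Let $u=R[X\ne0]$, and let $H''\le\log K$ be the entropy of $X$ given $X\ne0$.
Then $I(R)=h(u)+uH''$ and $D(R\|P)=d(u\|p)+u(\log K-H'')$.
If $I(R)\le\EQ$, then $uH''\le u_0\log K$, so
\begin{equation*}
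D(R\|P)\ge d(u\|p)+\max\{u-u_0,0\}\log K\ge d(u_0\|p)>\EP.
\end{equation*}
The middle inequality holds because $d(\cdot\|p)$ is convex and its slope at $u_0$, which is $-\log\log K+O(1)$, lies in $[-\log K,0]$.
Thus \eqref{eq:LP} holds.

\begin{proof}[Proof of Theorem~\ref{thm:backoff}]
Take $P$ from Example~\ref{exa:diagonal}, $t=5n/\epsilon$, and $\mu\triangleq\log\min\{K,t\}$.
Then $\mu\to\infty$, $\mu=O(\lambda)$, and $\mu/\log K\to\rho$.
Suppose that, along a subsequence, $(a_n,b_n)$ is attained with $n$ samples, where $0<a_n\le\EP$ and $\liminf b_n>b'>0$.

Let $R$ be defined like $P$, with $u\triangleq b'/\mu$ in place of $p$.
Its ratio $L$ equals $1/(1-u)$ at $(0,0)$ and $K/u$ elsewhere on the diagonal.
Hence $I_t(R)\le h(u)+u\mu=b'+o(1)\le b_n-3\epsilon$ for large $n$.
Theorem~\ref{thm:finite}(ii) now gives $a_n\le d(u\|p)+O(\epsilon)$.
We apply the expansion
\begin{equation*}
d(v\|p)=-\log(1-p)-v\log(1/v)+O(v)
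\end{equation*}
at $v=u$ and at $v=u_0=(\rho\,\EQ+o(1))/\mu$.
Since $d(u_0\|p)=\EP+1/n$ and $\epsilon+1/n=o(1/\mu)$, we obtain
\begin{equation}
a_n\le\EP-\bigl(b'-\rho\,\EQ+o(1)\bigr)\frac{\log\mu}{\mu}.
\label{eq:loss}
\end{equation}

With $a_n=\EP$, \eqref{eq:loss} forces $b'\le\rho\,\EQ$. Hence $\limsup_nB_n\le\rho\,\EQ$, which matches Lemma~\ref{lma:B}.

Now let $\gamma>1$, so that $\mu=(1+o(1))\lambda$.
Suppose that the back-off $c\,(\log\lambda)/\lambda$ suffices along a subsequence.
Then \eqref{eq:loss} applies with every $b'\in(0,\EQ)$ and gives $c\ge(1-\rho)\EQ$, which matches Lemma~\ref{lma:Delta}.
For $\gamma\le1$, Lemma~\ref{lma:Delta} and $\Delta_n\ge0$ suffice.
\end{proof}

The factor $\EP$ in Theorem~\ref{thm:samples} calls for a different source.
In it, $Y$ is a sparse bit string and $X$ points to one of its ones.
The dependence is masked if each of the observed strings also has unusually many ones at the other observed pointers.
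This involves at most $n^2$ bits, so a test with a very small type~I error has to allow for it.

\begin{Example}
\label{exa:pointer}
Let $\eta\in(0,1]$, $C\ge4/\eta$, $\EP\ge3/\eta$, and $\EQ>0$. Put $w\triangleq e^{-(1+\eta)\EP}$ and $p\triangleq e^{-C\EQ}/3$.
Let $\set{X}=\{0,\ldots,K\}$ and $\set{Y}=\{*\}\cup\{0,1\}^K$.
Under $P_1$, let $X$ be uniform on $\{1,\ldots,K\}$, let the bit $Y(X)$ be one, and let the other bits of $Y$ be independent Bernoulli$(p)$.
Let $P$ put mass $w$ on $(0,*)$ and equal $(1-w)P_1$ elsewhere.
Then $P\in\set{C}_\infty(\EP,\EQ)$ for all large $K$.
\end{Example}

To verify the claim, let $D(R\|P)\le\EP$ and $u=R[X\ne0]$.
By \eqref{eq:dpi}, $(1-u)(1+\eta)\EP\le\EP+\log2$, so $u\ge\eta/3$.
Let $R''$ be $R$ conditioned on $X\ne0$.
Since $uD(R''\|P_1)\le D(R\|P)$, we have $D(R''\|P_1)\le3\EP/\eta$.
Let $U$ be the product of the uniform PMF on $\{1,\ldots,K\}$ and the IID Bernoulli$(p)$ PMF on $\{0,1\}^K$.
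On the support of $P_1$ we have $P_1=U/p$, so
\begin{equation*}
D(R''\|U)\le G\triangleq3\EP/\eta+\log(1/p),
\end{equation*}
and $G$ does not depend on $K$.

Let $r_j=R''[Y(j)=1]$. Then $\sum_jd(r_j\|p)\le D(R''_Y\|U_Y)\le G$, so the set $\set{H}=\{j:r_j>2p\}$ has at most $G/d(2p\|p)$ elements.
Since $D(R''_X\|U_X)\le G$, \eqref{eq:dpi} shows that $R''_X[\set{H}]\le p$ once $K$ exceeds a bound that depends only on $G$ and $p$.
The event $Y(X)=1$ then has probability $\sum_jR''_X(j)\,r_j\le3p$ under $R''_XR''_Y$, and probability one under $R''$.
By data processing,
\begin{equation*}
I(R)=h(u)+uI(R'')\ge\frac\eta3\log\frac1{3p}\ge\frac43\,\EQ>\EQ,
\end{equation*}
so \eqref{eq:LP} holds.

\begin{proof}[Proof of Theorem~\ref{thm:samples}(ii)]
Since $(1-c)s<c$, we can fix $\kappa\in(1-c,1)$ and $\eta\in(0,1]$ with
\begin{equation}
\kappa(s+\eta)<c\qquad\text{and}\qquad(1-\kappa)(1+\eta)<c.
\label{eq:kappa}
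\end{equation}
Take $P$ from Example~\ref{exa:pointer} with $C=\max\{4/\eta,s+\eta\}$ and with $K\ge(\EP\,e^{s\EQ})^2$ sufficiently large.
Suppose that a test $T$ attains $(a,b)=(c\,\EP,c\,\EQ)$ with $n\le\EP\,e^{s\EQ}$ samples.
Below, $o(1)$ refers to $\mathsf{E}_0\to\infty$ and is uniform in $n$, $\EP$, and $\EQ$.

First let $n\le e^{b/3}$.
Every $z^n$ has probability at least $n^{-2n}$ when sampling from the product of its own marginal types.
Given $z^n$, the test therefore outputs $0$ with probability at most $n^{2n}e^{-nb}\le e^{-nb/3}=o(1)$.
Its type~I error is then $1-o(1)$, a contradiction.

Now let $n>e^{b/3}$. Put $m\triangleq\lfloor\kappa n\rfloor=(\kappa-o(1))n$ and $q\triangleq e^{-(s+\eta)\EQ}\ge p$.
Draw a uniformly random $m$-element subset $\set{A}$ of $\{1,\ldots,K\}$.
Let $Q_X$ put mass $1/2$ on $0$ and spread the rest uniformly over $\set{A}$.
Let $Q_Y$ put mass $1/2$ on $*$ and otherwise produce independent bits, Bernoulli$(q)$ on $\set{A}$ and Bernoulli$(p)$ off $\set{A}$.
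Let $\set{F}$ be the event that
\begin{itemize}
\item $X_1,\ldots,X_m$ are distinct and nonzero;
\item $Y_i\ne*$ and $Y_i(X_i)=1$ for all $i\le m$; and
\item $Z_i=(0,*)$ for all $i>m$.
\end{itemize}
For every $\set{A}$,
\begin{equation*}
(Q_XQ_Y)^{\times n}[\set{F}]=4^{-n}\,\frac{m!}{m^m}\,q^m\ge(4e)^{-n}q^{\kappa n}.
\end{equation*}
Let $W$ be $(Q_XQ_Y)^{\times n}$ conditioned on $\set{F}$ and averaged over $\set{A}$.
By \eqref{eq:attained} and \eqref{eq:kappa}, $W[T=0]\le e^{-nb}(4e)^nq^{-\kappa n}=o(1)$.
Hence \eqref{eq:dpi} gives
\begin{equation}
D(W\|P^{\times n})\ge(c-o(1))\,n\EP.
\label{eq:Wlower}
\end{equation}

Under $W$, the tuple $X^m$ is uniform over the tuples of distinct elements of $\{1,\ldots,K\}$.
Given $X^m$, the bits of $Y_1,\ldots,Y_m$ are independent.
They are distributed as under $P$, except that the $m(m-1)$ bits $Y_i(X_l)$ with $l\ne i$ are Bernoulli$(q)$. Therefore
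\begin{equation*}
D(W\|P^{\times n})=(n-m)\log\frac1w+m\log\frac1{1-w}+\sum_{j=0}^{m-1}\log\frac{K}{K-j}+m(m-1)\,d(q\|p).
\end{equation*}
The first term is $((1-\kappa)(1+\eta)+o(1))\,n\EP$.
The second is at most $n$, and the third is at most one because $K\ge n^2$.
The last is at most
\begin{equation*}
n^2q\log(1/p)\le n\EP\,e^{-\eta\EQ}(C\EQ+\log3)=o(1)\,n\EP.
\end{equation*}
In view of \eqref{eq:kappa}, this contradicts \eqref{eq:Wlower} for large $\mathsf{E}_0$.
\end{proof}

We close with the three tests of \cite{LP}.
With $\hat R$ denoting the joint type of the sample, they output $0$ when $I(\hat R)$ is large, when $D(\hat R\|P)$ is small, and when $I(\hat R)-D(\hat R\|P)$ is large, respectively.

\begin{Example}
\label{exa:threetests}
Let $(X,Y')$ have any PMF $P_0$ whose smallest entry $p_0$ is positive.
Let $M=n^22^n$, and let $M'\ge Mp_0^{-n}$ be an integer.
Let $\Xi$ be independent of $(X,Y')$, with $M$ heavy values of probability $1/(2M)$ each and $M'$ light values of probability $1/(2M')$ each.
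Let $P$ be the PMF of $X$ and $Y=(Y',\Xi)$.
Every pair achievable for $P_0$ is achievable for $P$, because $\Xi$ can be ignored.
Yet with $n$ samples and any threshold, the two error probabilities of each of the three tests sum to at least $1-2^{1-n}$.
\end{Example}

To see this, consider the alternative under which $X$, $Y'$, and $\Xi$ are independent, $X$ and $Y'$ keep their marginals, and $\Xi$ is uniform on the heavy values.
Couple a null sample $Z^n$ with an alternative sample $\tilde Z^n$ so that they share $X^n$.
With probability at least $1-n^2/M-2^{-n}=1-2^{1-n}$, no value of $\Xi$ repeats within either sample, and $Z^n$ contains a light value.
On this event, for both samples, $I(\hat R)$ is the entropy of the type of $X^n$, and $D(\hat R\|P)=-\log n-\frac1n\log P^{\times n}(\cdot)$. Moreover,
\begin{equation*}
P^{\times n}(\tilde Z^n)\ge p_0^n(2M)^{-n}\ge(2M)^{-(n-1)}(2M')^{-1}\ge P^{\times n}(Z^n).
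\end{equation*}
So if one of the tests outputs $0$ on $Z^n$, it also outputs $0$ on $\tilde Z^n$. It thus errs on at least one of the two samples.

\appendix

\begin{proof}[Proof of Lemma~\ref{lma:swap}]
Assume $D(V\|U)<\infty$, and let $\set{O}$ be the orbit of $Z^m$.
Applying the chain rule and dropping the divergence between the laws of $\set{O}$,
\begin{equation*}
D(V\|U)\ge\sum_{i=1}^m\E_V\,D\bigl(V_{Z_i|\set{O},Z^{i-1}}\big\|U_{Z_i|\set{O},Z^{i-1}}\bigr).
\end{equation*}
Fix $i$, and let $l=m-i+1$.
The pair $(\set{O},Z^{i-1})$ determines the types of $(X_i,\ldots,X_m)$ and of $(Y_i,\ldots,Y_m)$.
Under $U$, these two sequences are conditionally independent and uniform on their type classes. Thus
\begin{equation*}
U_{Z_i|\set{O},Z^{i-1}}(x,y)=\frac1{l^2}\sum_{j=i}^m\sum_{j'=i}^m1\{X_j=x,\,Y_{j'}=y\}.
\end{equation*}
By exchangeability, the mean of this PMF under $V$ is $R/l+(1-1/l)S$.
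The mean of $V_{Z_i|\set{O},Z^{i-1}}$ is $R$.
Joint convexity of relative entropy completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:perturb}]
Write $Q=R_XR_Y$. On the support of $R$, define the weights $w\triangleq R/(Q+R/N)\le N$, and let all sums range over this support.
By Jensen's inequality,
\begin{equation*}
\tilde I_N(R)-D(R\|S+R/N)=\sum R\log\frac{S+R/N}{Q+R/N}\le\log\sum w\,(S+R/N).
\end{equation*}
Since $\sqrt{S+R/N}\le\sqrt{Q+R/N}+\lvert\sqrt S-\sqrt Q\rvert$ and $\sum w\,(Q+R/N)=1$, Minkowski's inequality gives
\begin{equation*}
\Bigl(\sum w\,(S+R/N)\Bigr)^{1/2}\le1+\Bigl(N\sum\bigl(\sqrt S-\sqrt Q\bigr)^2\Bigr)^{1/2}\le1+\sqrt{N\,D(S\|Q)},
\end{equation*}
where the last step is the standard bound of the squared Hellinger distance by relative entropy.
The claim follows from $\log(1+v)\le v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:resample}]
Let $(X'_j,Y'_j)$, $1\le j\le N$, be the hidden pairs.
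The mixture on the left is the PMF of $\{(X'_{\sigma_i},Y'_{\tau_i})\}_{i=1}^n$, where the $2n$ indices $\sigma_i,\tau_i$ are IID uniform on $\{1,\ldots,N\}$ and independent of the hidden pairs.
For $\set{B}\subseteq\{1,\ldots,n\}$, consider the event that $\sigma_i=\tau_i$ for all $i\in\set{B}$ and that there is no other coincidence among the indices.
These events are disjoint, and the one for $\set{B}$ has probability
\begin{equation*}
N^{-\card{\set{B}}}\prod_{j=0}^{2n-\card{\set{B}}-1}\Bigl(1-\frac jN\Bigr)\ge N^{-\card{\set{B}}}\,e^{-4n^2/N},
\end{equation*}
because $1-v\ge e^{-2v}$ for $v\in[0,1/2]$.
Given this event, the $n$ observed pairs are independent, with PMF $R$ for $i\in\set{B}$ and PMF $R_XR_Y$ for $i\notin\set{B}$.
Summing over $\set{B}$ produces the expansion of $e^{-4n^2/N}(R_XR_Y+R/N)^{\times n}$.
\end{proof}

\end{document}
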